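# A Short Proof for Quantum Circuits Implementing Tensor-Decomposed Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lisser, Sreekumar and Toffano showed that a polynomial in $D$ variables, of degree $L$ in each and of tensor rank $R$, is up to scaling the output of a parameterized quantum circuit (PQC) of width $2D+\lceil\log R\rceil+1$ and depth $O(RDL\log R)$. We give a short, self-contained proof. The circuit picks one of the $R$ terms at random, tosses one biased coin per variable, and returns the parity of the tosses. The argument needs no Hadamard test, no splitting into even and odd parts, and no external circuit synthesis theorem. Its deepest ingredient is the fundamental theorem of algebra. It also lowers the width to $D+\lceil\log R\rceil$ and the depth to $O(RDL)$, under a weaker hypothesis.

## 1 Introduction

**Classical challenges.** Polynomials are a standard hypothesis space for solving partial differential equations, but their number of coefficients grows exponentially with the dimension. When the solution is close to a short sum of products of univariate functions, tensor rank decomposition avoids this growth.

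**Quantum opportunities.** Yu et al. [1] implemented multivariate polynomials with PQCs, one monomial at a time. Wang, Lisser, Sreekumar and Toffano [2, Theorem 3] obtained a cost polynomial in the rank, dimension and degree. That theorem is the expressivity guarantee behind their quantum physics-informed neural networks.

**Quantum limitations.** The proof in [2] stores the polynomial in an amplitude. It starts from a quantum signal processing (QSP) theorem [3] that covers only even or odd polynomials. Each factor is therefore split in two and recombined by a linear combination of unitaries. A second linear combination adds the terms, and a Hadamard test turns the amplitude into an expectation value. Every QSP gate ends up with several controls, and the depth bound relies on further theorems about multi-controlled gates [4] and state preparation [5].

**Our approach.** The required output is an expectation value, so we work with probabilities from the start. Draw a label $r$ with probability $w_r$. Given $r$, draw independent signs $s_1,\dots,s_D\in\{\pm1\}$ with means $p_{r,1}(x_1),\dots,p_{r,D}(x_D)$. Then

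$$
\mathbb E[s_1\cdots s_D]=\sum_r w_r\prod_{j=1}^D p_{r,j}(x_j). \tag{1}
$$

One qubit suffices for each sign, and CNOT gates multiply the signs.

### Related works

The building blocks are known, and we reprove each in the form needed.

The univariate step, Proposition 1, is a real-coefficient form of trigonometric QSP; see Yu, Yao, Li and Wang [6, Lemma 1]. Obtaining $f$ as a Pauli expectation by factoring $(1+f)/2$ appears in Wang, Zhang, Yu and Wang [7, Corollary 3]. The factorization is that of Fejér and Riesz [8]. The degree reduction is the lattice recursion for lossless filters [9], which also underlies generalized QSP [10].

Uniformly controlled rotations and their use in state preparation come from Möttönen et al. [5], and the recursion we use is found in [11]. Low, Yoder and Chuang [12] apply these gates to sample Bayesian networks, and the experiment in (1) is such a network. Mixtures of PQCs are studied in [13].

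The closest multivariate construction besides [2] is that of Jing, Wang, Yu and Zhang [14]. Like ours, it shares the encoding gates among all branches and lets a label control only the trainable rotations, a device going back to [3]. It stores the polynomial in an amplitude, and its labels range over a frequency grid rather than over the terms of a rank decomposition.

### Main contribution

- We derive [2, Theorem 3] from (1). This removes the even–odd splitting with its ancillas, the Hadamard test, and all controls on the encoding gates.
- We prove everything that remains, including the univariate case and the compilation into native gates.
- With no extra argument, we obtain smaller width and depth and admit factors bounded by $1$ instead of $1/2$.

Section 2 fixes the model and recalls the theorem of [2]. Section 3 gives the circuits and results, and Section 4 concludes. Appendix A contains all proofs.

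## 2 Background

### 2.1 Quantum models

A PQC $W(\boldsymbol x)$ has output

$$
f_W(\boldsymbol x)=\langle 0|W(\boldsymbol x)^\dagger Z^{(0)}W(\boldsymbol x)|0\rangle ,
$$

where $Z^{(0)}$ is Pauli $Z$ on the first qubit. As in [2], width counts qubits and depth is measured in single-qubit and CNOT gates. Besides CNOT, we use only

$$
R_y(\theta)=\begin{pmatrix}\cos\frac\theta2&-\sin\frac\theta2\\[2pt] \sin\frac\theta2&\cos\frac\theta2\end{pmatrix},
\qquad
E(x)=\begin{pmatrix}1&0\\0&e^{i\arccos x}\end{pmatrix},\quad x\in[-1,1].
$$

The angles $\theta$ are the parameters, and they do not depend on $\boldsymbol x$. The input enters only through the encoding gate $E(x)$, which is $R_z(\arccos x)$ up to a global phase.

### 2.2 Tensor-decomposed polynomials

Throughout, $R,D,L$ are positive integers and logarithms are to base $2$.

**Definition 1 (Tensor-decomposed polynomial).** A tensor-decomposed (TD) polynomial is an expression

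$$
p(\boldsymbol x)=\sum_{r=1}^R\lambda_r\prod_{j=1}^D p_{r,j}(x_j), \tag{2}
$$

with $\lambda_r\in\mathbb R$ and real univariate factors $p_{r,j}$ of degree at most $L$. Its scaling factor is $\Lambda=\sum_r|\lambda_r|$, assumed nonzero.

Theorem 3 of [2] states the following. If $R\le(L+1)^D$ and all factors satisfy $|p_{r,j}|\le 1/2$ on $[-1,1]$, then $p/\Lambda$ is the output on $[-1,1]^D$ of a PQC with width at most $2D+\lceil\log R\rceil+1$, depth $O(RDL\log R)$ and $O(RDL)$ parameters. When $R=1$, the factor $\log R$ in the depth is read as $1$.

## 3 Main results

### 3.1 Polynomial resource summary

| Polynomial form | Bound on factors | Width | Depth | Parameters | Reference |
|---|---|---|---|---|---|
| Univariate | $1/2$ | $3$ | $60L-5$ | $2L+1$ | [2, Proposition 1] |
| Univariate | $1$ | $1$ | $2L+1$ | $L+1$ | Proposition 1; cf. [6, 7] |
| TD | $1/2$ | $2D+\lceil\log R\rceil+1$ | $O(RDL\log R)$ | $O(RDL)$ | [2, Theorem 3] |
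| TD | $1$ | $D+\lceil\log R\rceil$ | $O(RDL)$ | $O(RDL)$ | Theorem 2 |

**Table 1.** Resources for exact implementation with single-qubit and CNOT gates.

### 3.2 Univariate polynomial implementation

For $\boldsymbol\theta\in\mathbb R^{L+1}$, consider the one-qubit circuit

$$
U_{\boldsymbol\theta}(x)=R_y(\theta_L)\,E(x)\,R_y(\theta_{L-1})\cdots E(x)\,R_y(\theta_0). \tag{3}
$$

**Proposition 1 (Quantum circuit for univariate polynomial).** *Let $f$ be a real polynomial of degree at most $L$ with $|f|\le1$ on $[-1,1]$. Then $U_{\boldsymbol\theta}(x)$ has output $f(x)$ for some $\boldsymbol\theta$.*

We prove this in Appendix A.1. It supplies the biased signs in (1).

### 3.3 Tensor-decomposed polynomial implementation

A *uniformly controlled rotation* with $k$ controls is a gate

$$
M_k(\boldsymbol\theta)=\sum_{b\in\{0,1\}^k}|b\rangle\langle b|\otimes R_y(\theta_b).
$$

Put $m=\lceil\log R\rceil$. Take an $m$-qubit label register $\mathcal A$ and qubits $\mathcal S_1,\dots,\mathcal S_D$, with $\mathcal S_1$ counted as the first qubit. The circuit $W(\boldsymbol x)$ has three stages, and each uniformly controlled rotation in it has its own angles.

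1. **Label.** For $k=0,\dots,m-1$, apply a gate $M_k$ to qubit $k+1$ of $\mathcal A$, controlled by the preceding $k$ qubits of $\mathcal A$.
2. **Signs.** On each $\mathcal S_j$, run (3) with input $x_j$, replacing every $R_y$ by a gate $M_m$ controlled by $\mathcal A$.
3. **Parity.** Apply a CNOT from each of $\mathcal S_2,\dots,\mathcal S_D$ to $\mathcal S_1$.

The layout depends only on $R$, $D$ and $L$.

**Theorem 2 (Quantum circuit for tensor-decomposed polynomial).** *Let $p$ be as in (2), with $|p_{r,j}|\le1$ on $[-1,1]$. For suitable angles,*

$$
f_W(\boldsymbol x)=p(\boldsymbol x)/\Lambda\qquad\text{for all }\boldsymbol x\in[-1,1]^D .
$$

*The circuit has width $D+\lceil\log R\rceil$. Its number of single-qubit and CNOT gates, its depth and its number of parameters are all $O(RDL)$.*

We prove this in Appendix A.2. The hypothesis is weaker than that of [2, Theorem 3], the output is the same, and no resource bound is larger, so that theorem follows in full. Under its hypothesis one may also double every factor, which divides $\Lambda$ by $2^D$.

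Nothing depends on our choice of encoding gate. The circuits of [2] use controlled copies of $S(x)=R_x(-2\arccos x)$, and $S(x)|+\rangle=e^{i\arccos x}|+\rangle$. A singly controlled $S(x)$ with target $|+\rangle$ therefore acts as $E(x)$ on its control. Using it in place of every $E$ costs one shared extra qubit and $O(DL)$ native gates, which stays within the bounds of [2].

## 4 Conclusion

A normalized TD polynomial is the mean of a product of conditionally independent signs. Sampling those signs directly proves the implementation theorem of [2] by elementary means and with a smaller circuit. Our result concerns expressivity only. The circuit differs from the one trained in [2], and we make no claim about its behavior in training.

## Appendix A Derivation of the implementations

### A.1 Univariate polynomial implementation

**Lemma 3 (Fejér–Riesz).** *Let $q$ be a real polynomial of degree at most $L$ with $q\ge0$ on $[-1,1]$. There is a real polynomial $h$ of degree at most $L$ with $|h(z)|^2=q(\operatorname{Re}z)$ for $|z|=1$.*

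*Proof.* Assume $q\ne0$. Write each root of $q$, counted with multiplicity, as $a=(\zeta+\zeta^{-1})/2$ with $\zeta\in\mathbb C\setminus\{0\}$. If $a$ is real and $|a|\ge1$, then $\zeta$ is real. The other roots form pairs $a,\bar a$, because $q$ is real and its roots in $(-1,1)$ have even multiplicity. For each such pair choose conjugate values $\zeta,\bar\zeta$.

The product $g(z)=\prod(z-\zeta)$ over all roots then has real coefficients and degree $\deg q$. For $|z|=1$,

$$
|g(z)|^2=g(z)g(\bar z)=\prod\bigl(1-2\zeta\operatorname{Re}z+\zeta^2\bigr)=\prod 2\zeta\,(a-\operatorname{Re}z)=c\,q(\operatorname{Re}z)
$$

with a constant $c\ne0$. Evaluating where $q(\operatorname{Re}z)>0$ gives $c>0$. Take $h=g/\sqrt c$. ∎

**Proposition 1 (restated).** *Every real polynomial $f$ of degree at most $L$ with $|f|\le1$ on $[-1,1]$ is the output of some $U_{\boldsymbol\theta}(x)$.*

*Proof.* Lemma 3, applied to $(1+f)/2$ and $(1-f)/2$, gives polynomials $h_+$ and $h_-$. Write

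$$
v(z)=\begin{pmatrix}h_+(z)\\h_-(z)\end{pmatrix}=\sum_{k=0}^L v_kz^k,\qquad v_k\in\mathbb R^2 .
$$

For $|z|=1$ we have $\|v(z)\|=1$ and $v(z)^\dagger Zv(z)=f(\operatorname{Re}z)$. Let $\Delta=\operatorname{diag}(1,z)$. We claim that every vector polynomial with coefficients in $\mathbb R^2$, degree at most $L$ and unit norm on the circle has the form

$$
v(z)=R_y(\theta_L)\,\Delta\,R_y(\theta_{L-1})\cdots\Delta\,R_y(\theta_0)|0\rangle .
$$

Setting $z=e^{i\arccos x}$ then proves the proposition.

We use induction on $L\ge0$. For $L=0$, every real unit vector equals $R_y(\theta_0)|0\rangle$ for some $\theta_0$.

For $L\ge1$, the coefficient of $z^L$ in the identity $\sum_{k,l}(v_k\cdot v_l)z^{k-l}=1$ gives $v_L\cdot v_0=0$. Hence some rotation $R_y(-\theta_L)$ sends $v_0$ to a multiple of $|0\rangle$ and $v_L$ to a multiple of $|1\rangle$. This also holds if either vector is zero. The first entry of $R_y(-\theta_L)v$ now has no $z^L$ term, and the second has no constant term. So

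$$
u=\Delta^{-1}R_y(-\theta_L)\,v
$$

is a real vector polynomial of degree at most $L-1$, still of unit norm on the circle. Since $v=R_y(\theta_L)\Delta u$, the induction hypothesis for $u$ gives the claim. ∎

### A.2 Tensor-decomposed polynomial implementation

**Lemma 4 (cf. [5, 11]).** *Every $M_k(\boldsymbol\theta)$ is a circuit of $2^k$ gates $R_y$ and $2^{k+1}-2$ CNOT gates, with no ancilla and a layout depending only on $k$.*

*Proof.* The gate $M_0$ is a single rotation. For $k\ge1$ and $c\in\{0,1\}^{k-1}$, put $\alpha_c=(\theta_{c0}+\theta_{c1})/2$ and $\beta_c=(\theta_{c0}-\theta_{c1})/2$. Let $C$ be the CNOT from the last control to the target. Since $XR_y(\beta)X=R_y(-\beta)$, the product

$$
M_{k-1}(\boldsymbol\alpha)\,C\,M_{k-1}(\boldsymbol\beta)\,C
$$

rotates the target by $\alpha_c+(-1)^s\beta_c=\theta_{cs}$ when the controls hold $c$ followed by the bit $s$. It therefore equals $M_k(\boldsymbol\theta)$, and the counts follow by induction. ∎

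**Theorem 2 (restated).** *If $|p_{r,j}|\le1$ on $[-1,1]$, then the circuit $W$ of Section 3.3 has output $p/\Lambda$ for suitable angles. Its width is $D+\lceil\log R\rceil$, and its gate count, depth and number of parameters are $O(RDL)$.*

*Proof.* Move the sign of each $\lambda_r$ into $p_{r,1}$, so that $\lambda_r\ge0$. Add zero terms until there are $2^m<2R$ terms, and label them by $b\in\{0,1\}^m$.

*Label.* For a binary string $c$ of length at most $m$, let $w_c$ be the sum of $\lambda_b/\Lambda$ over the labels $b$ beginning with $c$. The empty string has weight $1$. For $|c|<m$ we have $w_c=w_{c0}+w_{c1}$, so there is an angle $\theta_c$ with

$$
\sqrt{w_c}\,R_y(\theta_c)|0\rangle=\sqrt{w_{c0}}\,|0\rangle+\sqrt{w_{c1}}\,|1\rangle .
$$

With these angles, $M_k$ maps $\sum_{|c|=k}\sqrt{w_c}\,|c\rangle|0\rangle$ to $\sum_{|c|=k+1}\sqrt{w_c}\,|c\rangle$. The first stage thus prepares $\sum_b\sqrt{w_b}\,|b\rangle$, where $w_b=\lambda_b/\Lambda$.

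*Signs.* When $\mathcal A$ holds $|b\rangle$, the second stage leaves it unchanged and applies a circuit of the form (3) to each $\mathcal S_j$. The angles can be chosen separately for each pair $(b,j)$. Take those given by Proposition 1 for $p_{b,j}$. The state becomes

$$
|\Psi\rangle=\sum_b\sqrt{w_b}\,|b\rangle\otimes\bigotimes_{j=1}^D|\psi_{b,j}\rangle,
\qquad
\langle\psi_{b,j}|Z|\psi_{b,j}\rangle=p_{b,j}(x_j).
$$

*Parity.* The third stage writes the parity of $\mathcal S_1,\dots,\mathcal S_D$ into $\mathcal S_1$. Measuring $Z^{(0)}$ after it is the same as measuring $Z^{\otimes D}$ before it. As the states $|b\rangle$ are orthonormal,

$$
f_W(\boldsymbol x)=\langle\Psi|I_{\mathcal A}\otimes Z^{\otimes D}|\Psi\rangle=\sum_b w_b\prod_{j=1}^D p_{b,j}(x_j)=\frac{p(\boldsymbol x)}{\Lambda}.
$$

*Resources.* The width is $D+m$. By Lemma 4, the uniformly controlled rotations together use

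$$
P=(2^m-1)+2^mD(L+1)=O(RDL)
$$

gates $R_y$, each carrying one parameter, and at most $2P$ CNOT gates. The only other gates are the $DL$ encoding gates and the $D-1$ CNOT gates of the third stage. The gate count, and hence the depth, is $O(RDL)$. ∎
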